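# Randomization improves the pairwise likelihood estimator of a large covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized pairwise likelihood keeps each summand of the pairwise log-likelihood with probability $\pi$. In fixed dimension, this saves computation and increases the asymptotic variance. We ask whether accuracy is still lost when the dimension $d$ exceeds the sample size $n$. In the unstructured Gaussian model, accuracy is gained. For every covariance matrix with bounded variances and eigenvalues bounded away from zero, and every $\pi$ between a constant multiple of $n/d$ and $1/2$, the randomized estimator has a smaller pairwise Kullback-Leibler risk than the estimator that uses all summands. No penalty or averaging is involved, and the order $n/d$ is sharp. For exchangeable data, the limiting inflation factor is computed exactly. Under independence it equals $(1-\tau^{-1/2})_+^4$, where $\tau=\lim \pi d/n$, whereas its fixed-dimensional value is $1/\pi$. The explanation is that the sampling noise and the positive semidefinite constraint together soft-threshold the eigenvalues.

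**Keywords:** composite likelihood; randomization; inflation factor; high dimensions; eigenvalue shrinkage

## 1 Introduction

The pairwise likelihood of $n$ observations on $d$ variables has $nd(d-1)/2$ factors. Mazo et al. (2022) proposed to keep each of them independently with probability $\pi$. For fixed $d$, their estimator has asymptotic variance $S^{-1}CS^{-1}+\pi^{-1}S^{-1}$, where $S$ and $C$ collect the variances and the cross-covariances of the bivariate scores. The variance thus increases as $\pi$ decreases, by a ratio that they call the inflation factor. They also prove consistency when $d$ grows and the number of parameters stays fixed. Related sampling schemes are studied by Dillon and Lebanon (2010), Alfonzetti et al. (2023) and Bevilacqua et al. (2026). In all these works the purpose of sampling is to save computation.

Must the inflation factor exceed one? It is known that removing particular components of a composite likelihood can improve efficiency (Xu et al., 2024). Our question concerns summands removed blindly, and an improvement valid for all parameter values at once. The variance formula above rules this out in fixed dimension.

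Randomness is known to regularize in other ways. Averages over random projections or bootstrap samples make a sample covariance or correlation matrix invertible (Marzetta et al., 2011; Bongiorno, 2020). Random perturbations and dropout act as penalties once their expectation is taken (Abernethy et al., 2014; Cavazza et al., 2018). The Nyström approximation shrinks sample eigenvalues by imposing a low rank (Arcolano and Wolfe, 2011). Positive semidefiniteness is itself a regularizer (Slawski et al., 2015). Closest to our setting, Hansen (2026, Theorem 5) shows that projection onto the correlation matrices removes nearly all of an added independent noise. That result says that the projection returns close to the unperturbed matrix. We show that, after a single random draw, the estimate is closer to the *truth* than the unperturbed estimate. To our knowledge, neither this domination nor the inflation factors below have been obtained before.

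Section 2 sets out the model. Section 3 gives the domination theorem. Section 4 identifies the mechanism, computes exact inflation factors and shows that the range of $\pi$ has the right order. Section 5 concludes, and the Supplement contains the proofs.

## 2 Pairwise likelihood inference in the unstructured Gaussian model

### 2.1 Definitions and assumptions

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbf R^d$, and let $Y=n^{-1}\sum_iX_iX_i^\top$. Let $\mathcal A$ be the set of pairs $a=\{j,k\}$. For a symmetric matrix $B$, write $B_a$ for its $2\times2$ principal block, $B^\circ$ for $B$ with its diagonal set to zero, and $B=B_+-B_-$ for its decomposition into positive and negative spectral parts.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm of a vector or block. Put
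$$\|B\|_{\mathcal A}^2=\sum_a|B_a|^2=\|B^\circ\|_F^2+(d-1)\sum_jB_{jj}^2. \tag{1}$$

Let $\ell(\cdot;U)$ be the bivariate $N(0,U)$ log-density. The randomized pairwise log-likelihood is
$$L(\Sigma)=\frac1{n\pi}\sum_{i=1}^n\sum_{a\in\mathcal A}W_{ia}\,\ell(X_i^{(a)};\Sigma_a),$$
where the $W_{ia}$ are independent Bernoulli($\pi$) variables, independent of the data. Fix $b\in(0,1/4]$. We maximize $L$ over the compact convex set
$$\Lambda=\{\Sigma\succeq0:\Sigma_a\in\mathcal U\text{ for all }a\},\qquad \mathcal U=\{U:bI\preceq U\preceq b^{-1}I\}.$$
All variances and covariances are estimated. The bivariate marginals are kept nondegenerate, but $\Sigma$ may be singular.

**Definition 1.** *A matrix $\hat\Sigma\in\Lambda$ is a randomized pairwise likelihood estimator if the directional derivative of $L$ satisfies $\dot L(\hat\Sigma)[\Gamma-\hat\Sigma]\le0$ for all $\Gamma\in\Lambda$. When $\pi=1$ we denote it by $\hat\Sigma^{\rm PL}$.*

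This covers all global and local maximizers, which matters because $L$ is not concave. Expectations refer to any measurable choice. Whenever $Y\in\Lambda$, one has $\hat\Sigma^{\rm PL}=Y$; see (S2) below.

**Assumption 1.** *$\Sigma_0\succeq2bI$, and the diagonal entries of $\Sigma_0$ are at most $1/(4b)$.*

**Assumption 2.** *$n\le d\le n^\beta$ for a fixed $\beta>1$.*

No sparsity or factor structure is assumed, and $\|\Sigma_0\|$ may be of order $d$. Limits are taken as $n\to\infty$, with $d$, $\pi$ and $\Sigma_0$ depending on $n$.

### 2.2 Measures of statistical efficiency

The loss attached to the pairwise likelihood is the average bivariate Kullback-Leibler divergence $K$. We also use the mean squared error $M$ of the covariances:
$$K(\Sigma)=\frac1{|\mathcal A|}\sum_a{\rm KL}\{N(0,\Sigma_{0,a})\,\|\,N(0,\Sigma_a)\},\qquad M(\Sigma)=\frac1{|\mathcal A|}\sum_{j<k}(\Sigma_{jk}-\Sigma_{0,jk})^2.$$
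Under our assumptions $n\,{\rm E}K(\hat\Sigma^{\rm PL})\to3/2$. The inflation factor is
$${\rm IF}(\pi)={\rm E}M(\hat\Sigma)/{\rm E}M(\hat\Sigma^{\rm PL}).$$
For fixed $d$ and $\Sigma_0=I$, the corresponding ratio of asymptotic variances is $1/\pi$.

## 3 Domination of the full pairwise likelihood

**Theorem 1.** *There are positive constants $\tau_0,\gamma,C,n_0$, depending only on $b$ and $\beta$, with the following property. Suppose that Assumptions 1 and 2 hold, $n\ge n_0$, and $\tau_0n/d\le\pi\le1/2$. Then, with probability at least $1-C/d$, every randomized pairwise likelihood estimator satisfies*
$$K(\hat\Sigma)\le K(\hat\Sigma^{\rm PL})-\frac{2\gamma}{\sqrt{n\pi d}}.$$
*Moreover,*
$$\frac{\gamma}{\sqrt{n\pi d}}\le{\rm E}K(\hat\Sigma^{\rm PL})-{\rm E}K(\hat\Sigma)\le\frac C{\sqrt{n\pi d}}.$$

As soon as $d\ge2\tau_0n$, discarding half of the summands is beneficial, whatever the value of $\Sigma_0$ in Assumption 1. The order of the gain increases as more summands are discarded. At $\pi=\tau_0n/d$, the gain is a fixed fraction of the risk, and the number of summands has dropped from order $nd^2$ to order $n^2d$. If $d\gg n^2$, then $n\pi\to0$ at this value, so most pairs of variables never enter the likelihood.

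## 4 Exact inflation factors

We now examine the lower end of the range in Theorem 1.

**Assumption 3.** *$d/n\to\infty$ and $\pi d/n\to\tau\in(0,\infty)$.*

Put $r=d/\sqrt n$, which is the order of $\|Y-\Sigma_0\|_{\mathcal A}$, and $\eta=n^{-2/5}$. For a fixed $\rho\in[0,1)$, put
$$v=1-\rho,\quad w=\frac{1+\rho^2}{(1-\rho^2)^2},\quad\omega=wv^2=\frac{1+\rho^2}{(1+\rho)^2},\quad\alpha=\frac1{\sqrt{\omega\tau}},\quad\theta=\frac{vd}n,\quad\sigma=\alpha\theta.$$

### 4.1 Randomization as soft thresholding

Let $H$ be the symmetric matrix with zero diagonal whose entry $H_{jk}$ is the derivative of $L$ at $Y$ with respect to the covariance $\Sigma_{jk}$. It vanishes when $\pi=1$, so it is pure sampling noise.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, that $\Sigma_0$ has unit diagonal, and that $\max_{j\ne k}|\Sigma_{0,jk}-\rho|\le\eta$. Let $Y=uu^\top+G$ with $G\succeq0$, the weights being independent of $(X_1,\dots,X_n,u)$. Suppose that the entries of $G-vI$ are at most $2\eta$ in absolute value, with probability tending to one. Consider two cases:*

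*(a) $\|G\|\le(1+o_P(1))\sigma$, and $\kappa=0$;*

*(b) $\alpha<1$, $\|G\|=(1+o_P(1))\theta$, and $\kappa=(1-\alpha)^2$.*

*Let $\lambda=\max(2\sigma,\|H\|/w)$ and $B=(G+H/w-\lambda I)_+$. In both cases,*
$$\|\hat\Sigma-(Y-G^\circ+B^\circ)\|_{\mathcal A}=o_P(r),\qquad\|B^\circ\|_F=\kappa vr+o_P(r).$$
*In addition, $\|B\|=O_P(d/n)$ and $\sum_a|\hat\Sigma_a-Y_a|^3=o_P(r^2)$.*

Informally, each variance appears in $d-1$ pairs, so the likelihood nearly fixes the trace of $\hat\Sigma$. A positive semidefinite matrix with that trace can follow only the top of the noise spectrum. The spectral edge $2\sigma$ therefore becomes a threshold, and this threshold also removes spurious eigenvalues of the sample covariance matrix.

### 4.2 Exchangeable data

Suppose that $\Sigma_0=\rho\mathbf 1\mathbf 1^\top+(1-\rho)I$, while the fitted model remains unstructured. Write $X_i=\sqrt\rho F_i\mathbf 1+\sqrt{1-\rho}\,E_i$ with independent standard Gaussian $F_i\in\mathbf R$ and $E_i\in\mathbf R^d$. Put
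$$u=\sum_iF_iX_i\Big/\Big(n\sum_iF_i^2\Big)^{1/2}.$$
Let $\tilde\Sigma$ have off-diagonal entries $u_ju_k$ and the same diagonal as $Y$. This is the maximum likelihood estimator of an oracle who fits a one-factor model, with unknown factor variance, and observes the factor.

**Theorem 2.** *Suppose that Assumptions 1–3 hold for this $\Sigma_0$. Then*
$${\rm IF}(\pi)\to\frac{2\rho+(1-\rho)^2(1-\alpha)_+^4}{1+\rho^2}<1,\qquad n\,{\rm E}K(\hat\Sigma)\to\frac32-\frac\omega2\{1-(1-\alpha)_+^4\}.$$
*If $\tau\le1/\omega$, then $\|\hat\Sigma-\tilde\Sigma\|_{\mathcal A}=o_P(r)$.*

There is thus a phase transition at $\tau=1/\omega$. Below it, the randomized estimator matches the oracle without being given the structure. For $\rho=0$, the limiting inflation factor is $(1-\tau^{-1/2})_+^4$. It equals $1/16$ at $\pi=4n/d$ and zero at $\pi=n/d$.

### 4.3 How small can the sampling parameter be?

A threshold that is too high also removes true eigenvalues. The next result shows that $\tau_0$ in Theorem 1 cannot be arbitrarily small.

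**Theorem 3.** *Suppose that Assumptions 2 and 3 hold with $\tau\le1/16$. There are matrices $\Sigma_0$ satisfying Assumption 1 for which*
$${\rm IF}(\pi)\to\frac1{8\sqrt\tau},\qquad n\,{\rm E}K(\hat\Sigma)\to1+\frac1{16\sqrt\tau}.$$
*In particular, domination fails for $\tau<1/64$.*

## 5 Conclusions

In the unstructured Gaussian model with $d\gg n$, the conflict between statistical and computational efficiency begins only when $\pi$ falls to the order $n/d$. Above that order, randomization improves on the full pairwise likelihood.

The comparison is with the full pairwise likelihood, and we claim no improvement over purpose-built shrinkage estimators such as that of Ledoit and Wolf (2004). The losses are averages over pairs, and we have not evaluated $\tau_0$. Counting summands also ignores the cost of enforcing $\Sigma\succeq0$. Finally, the proofs use the fact that the full pairwise likelihood has a low-rank unconstrained maximizer. They do not cover copula likelihoods for count data.

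# Supplement

## A Proofs of the theorems

Throughout, $n$ is large, $\pi\le1/2$, and $\pi d/n$ is bounded below. The constants $c,C$ depend on $b$ and $\beta$, and also on $\rho$ and $\tau$ under Assumption 3. Put
$$s=\sqrt{d/(n\pi)},\qquad\delta=d^{-1/2}+(n\pi d)^{-1/2}\log d.$$
Then $\delta(\log d)^m\to0$ for every $m$.

For $a=\{j,k\}$ let $q_{ia}=(1,X_{ij}^2,X_{ik}^2,X_{ij}X_{ik})^\top$. Let $\Omega$ be the event that
$$\max_{i,a}|q_{ia}|\le C\log d,\qquad\max_a\Big|\frac1n\sum_iq_{ia}q_{ia}^\top-{\rm E}q_{1a}q_{1a}^\top\Big|\le\eta.$$
Gaussian tail bounds and Hoeffding's inequality for the truncated products give $\Pr(\Omega^c)\le d^{-2}$. On $\Omega$ we have $|Y_a-\Sigma_{0,a}|\le\eta$, and hence $Y\in\Lambda$. **Except when computing risks or checking hypotheses on the data, we condition on data in $\Omega$.**

Put $e_{ia}=(W_{ia}-\pi)/(n\pi)$ and $\xi_a=\sum_ie_{ia}q_{ia}$. The $\xi_a$ are independent and centered, and Rosenthal's inequality gives
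$${\rm E}|\xi_a/s|^m\le C_m\delta^{m-2}/d,\qquad m\ge2. \tag{S1}$$

For $U\in\mathcal U$ let $g_U(V,V')=\frac12{\rm tr}(U^{-1}VU^{-1}V')$ be the Fisher inner product on symmetric blocks. It is smooth in $U$, and $c|V|^2\le g_U(V,V)\le C|V|^2$. The score in the direction $V$ is
$$g_U(X_i^{(a)}X_i^{(a)\top}-U,V)=q_{ia}^\top\psi(U,V),$$
where $\psi$ is smooth in $U$ and linear in $V$. Hence
$$\dot L(\Sigma)[D]=\sum_ag_{\Sigma_a}(Y_a-\Sigma_a,D_a)+N(\Sigma)[D],\qquad N(\Sigma)[D]=\sum_a\xi_a^\top\psi(\Sigma_a,D_a). \tag{S2}$$
This identity also holds for $\pi=1$, with $N=0$. Taking $D=Y-\Sigma$ then shows that $\hat\Sigma^{\rm PL}=Y$.

Let $J$ be the block with zero diagonal and unit off-diagonal entries. Then $H_{jk}=\xi_a^\top\psi(Y_a,J)$, and the information identity gives
$${\rm E}H_{jk}^2=(1-\pi)\frac{s^2}d\{g_{\Sigma_{0,a}}(J,J)+O(\eta)\}. \tag{S3}$$

The following two lemmas are proved in Section C.

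**Lemma A.1.** *Let $T$ be symmetric with zero diagonal and $T_{jk}=s^{-1}\sum_ie_{ia}h_{ia}$, where the $h_{ia}$ are nonrandom, $|h_{ia}|\le C\log d$ and ${\rm E}T_{jk}^2\le(1+o(1))/d$.*

*(i) ${\rm E}\|T\|^2\le C$, and $\|T\|\le2+o(1)$ with probability at least $1-d^{-2}$.*

*(ii) If $G\succeq0$ is nonrandom, $\max_jG_{jj}\to0$ and $\limsup\|G\|\le z$ with $z\ge1$, then $\lambda_{\max}(G+T)\le z+1/z+o_P(1)$.*

**Lemma A.2.** *Let $\phi_a:\mathcal U\to\mathbf R^4$ be nonrandom and $C$-Lipschitz, and let*
$$Z=\sup_{\Sigma\in\Lambda}\Big[\sum_a\xi_a^\top\{\phi_a(\Sigma_a)-\phi_a(Y_a)\}-\|\Sigma-Y\|_{\mathcal A}^2\Big]\ge0.$$
*Then ${\rm E}Z\le Cns^2$ and ${\rm Var}\,Z\le Cds^2$.*

### Proof of Theorem 1

Write $\Delta=\hat\Sigma-Y$. The idea is to test stationarity against a perturbation of $\Sigma_0$ that is aligned with the sampling noise.

*Step 1: the distance to $Y$.* Definition 1 with $\Gamma=Y$ and (S2) give $c\|\Delta\|_{\mathcal A}^2\le N(\hat\Sigma)[\Delta]$. Let $Z_1,Z_2,Z_3$ be the variables of Lemma A.2 when $\phi_a(U)$ is, respectively,
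$$(2/c)\psi(U,U-Y_a),\qquad(|U-Y_a|^2,0,0,0)^\top,\qquad\psi(U,U-\Sigma_{0,a}).$$
The first choice gives
$$\|\Delta\|_{\mathcal A}^2\le Z_1. \tag{S4}$$

Let $t\in(0,1)$ be a small constant, and take $\tau_0\ge t^{-2}$. Then $ns^2\le tsd$. Also $s^2\ge\tau_0$, so $d\le tsd$. With probability at least $1-C/(t^2d)$,
$$\max(Z_1,Z_2,Z_3)\le Ctsd,\qquad|N(Y)[Y-\Sigma_0]|\le tsd,$$
$$\|H\|\le Cs,\qquad\sum_{j<k}H_{jk}^2\ge cs^2d,\qquad\sum_a|\xi_a|^3\le Cs^3d\delta.$$
The bound on $\|H\|$ is Lemma A.1(i), after rescaling. The others follow from Chebyshev's inequality, Lemma A.2, (S1) and (S3). We work on this event. The constants $c,C$ do not depend on $t$ or $\tau_0$.

*Step 2: the derivative in the direction of the noise.* We have $N(Y)[H/s]=s^{-1}\sum_{j<k}H_{jk}^2\ge csd$ and $\|H/s\|_F\le C\sqrt d$. By (S2),
$$\dot L(\hat\Sigma)[H/s]\ge csd-C\sqrt d\,\|\Delta\|_{\mathcal A}-\frac Cs\sum_a|\xi_a|^2|\Delta_a|.$$
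The middle term is at most $C(d+Z_1)\le Ctsd$ in absolute value.

For the last term put $m_a=2+\sum_ie_{ia}$. Then $m_a\ge1$ and $m_a\ge\sum_i|e_{ia}|$, so $|\xi_a|\le Cm_a\log d$. Therefore
$$\frac1s\sum_a|\xi_a|^2|\Delta_a|\le\sum_am_a|\Delta_a|^2+\sum_a\frac{|\xi_a|^4}{s^2m_a}\le3\|\Delta\|_{\mathcal A}^2+Z_2+Csd\,\delta\log d.$$
For $t$ small and $n$ large, we obtain $\dot L(\hat\Sigma)[H/s]\ge csd$.

*Step 3: the derivative in the direction of the truth.* Choose a constant $c_1>0$ such that $c_1\|H\|/s\le b$. By Assumption 1, $\Gamma=\Sigma_0+c_1H/s$ belongs to $\Lambda$. Definition 1 and Step 2 give $\dot L(\hat\Sigma)[\Sigma_0-\hat\Sigma]\le-csd$. Moreover,
$$N(\hat\Sigma)[\hat\Sigma-\Sigma_0]\le N(Y)[Y-\Sigma_0]+\|\Delta\|_{\mathcal A}^2+Z_3\le Ctsd.$$
Inserting both bounds in (S2) yields
$$\sum_ag_{\hat\Sigma_a}(\Delta_a,\hat\Sigma_a-\Sigma_{0,a})\le-(c-Ct)sd. \tag{S5}$$

*Step 4: the loss.* Let $k_a(U)={\rm KL}\{N(0,\Sigma_{0,a})\|N(0,U)\}$. Its derivative in the direction $V$ is $g_U(U-\Sigma_{0,a},V)$. Since $g_U$ is symmetric, the left side of (S5) is the derivative of $\sum_ak_a$ at $\hat\Sigma$ in the direction $\Delta$. Taylor's formula at $\hat\Sigma$ gives
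$$|\mathcal A|\{K(\hat\Sigma)-K(Y)\}\le-(c-Ct)sd+C\|\Delta\|_{\mathcal A}^2\le-(c-C't)sd.$$
Fix $t$ small enough. Since $s/d=(n\pi d)^{-1/2}$, the first claim follows.

The loss is bounded on $\Lambda$, so the exceptional event changes the risk difference by at most $C/(t^2d)$. Since $s\ge\sqrt{\tau_0}$, this is at most $\gamma s/d$ once $\tau_0$ is enlarged. This proves the lower bound on the gain.

For the upper bound, Taylor's formula at $Y$ gives, on $\Omega$,
$$K(Y)-K(\hat\Sigma)\le Cd^{-2}(\|Y-\Sigma_0\|_{\mathcal A}\|\Delta\|_{\mathcal A}+\|\Delta\|_{\mathcal A}^2).$$
Take expectations, and use ${\rm E}\|Y-\Sigma_0\|_{\mathcal A}^2\le Cd^2/n$, (S4) and Lemma A.2. ∎

### Proof of Theorem 2

We begin with two facts valid under the hypotheses of Proposition 1. Let $U_0$ be the block with unit diagonal and correlation $\rho$, so that $g_{U_0}(J,J)=w$. Put $Q(D)=(2|\mathcal A|)^{-1}\sum_ag_{U_0}(D_a,D_a)$.

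First, expand each $k_a$ at $\Sigma_{0,a}$. The cubic remainders sum to $o_P(r^2)$, by Proposition 1 and because $\eta^3=o(1/n)$. Thus
$$K(\Sigma)=Q(\Sigma-\Sigma_0)+o_P(1/n)\qquad\text{for }\Sigma=\hat\Sigma,\ Y. \tag{S6}$$

Second, $nK$ and $nM$ are uniformly integrable for both estimators. On $\Omega$ they are at most $Cr^{-2}(\|Y-\Sigma_0\|_{\mathcal A}^2+Z_1)$, which is bounded in $L^2$. Off $\Omega$ they are at most $Cn$. Since ${\rm E}g_{\Sigma_{0,a}}(Y_a-\Sigma_{0,a},Y_a-\Sigma_{0,a})=3/n$, we also get $n{\rm E}K(\hat\Sigma^{\rm PL})\to3/2$.

Now take $u$ as in Section 4.2 and $G=Y-uu^\top$. Then $nG/v$ is a standard Wishart matrix with $n-1$ degrees of freedom. Its entries satisfy the hypothesis of Proposition 1, and $\|G\|=(1+o_P(1))\theta$ because $d/n\to\infty$. The proposition applies with $\kappa=(1-\alpha)_+^2$, and gives
$$Y=\tilde\Sigma+G^\circ,\qquad\|\hat\Sigma-\tilde\Sigma-B^\circ\|_{\mathcal A}=o_P(r).$$
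This proves the oracle statement. From $({\rm tr}\,G)^2/n\le\|G\|_F^2\le n\|G\|^2$ and $d=o(r^2)$, we get $\|G^\circ\|_F=vr+o_P(r)$.

Let $O=\tilde\Sigma-\Sigma_0$, so that $\|O\|_{\mathcal A}=O_P(r)$. Off the diagonal, $O$ agrees with $uu^\top-\rho\mathbf 1\mathbf 1^\top$, which has rank at most two and Frobenius norm $O_P(r)$. Let $V$ be $G^\circ$ or $B^\circ$. Then $\|V\|=O_P(d/n)=o_P(r)$, and hence
$$\langle O,V\rangle=o_P(r^2),\qquad\Big|\sum_jO_{jj}(V\mathbf 1)_j\Big|\le C\|O\|_{\mathcal A}\|V\|=o_P(r^2).$$
So $O$ and $V$ are asymptotically orthogonal for the quadratic forms defining $M$ and $Q$. By (S6), in probability,
$$n\{M(Y)-M(\hat\Sigma)\}\to v^2(1-\kappa^2),\qquad n\{K(Y)-K(\hat\Sigma)\}\to\frac\omega2(1-\kappa^2).$$
Uniform integrability and $n{\rm E}M(Y)=1+\rho^2$ complete the proof. ∎

### Proof of Theorem 3

Let $m=\lceil2\sqrt\tau\,n\rceil$. There is a $d\times m$ sign matrix $V$ such that $\Phi=VV^\top/m$ satisfies
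$$\max_{j\ne k}|\Phi_{jk}|\le\eta,\qquad\|\Phi\|=(1+o(1))d/m.$$
Indeed, random signs have these properties with high probability, by Hoeffding's inequality and the bound $\|V\|\le\sqrt d+C\sqrt m$ (Vershynin, 2018, Theorem 4.6.1). Since $\Phi$ has trace $d$ and rank at most $m$, it follows that $\|\Phi\|_F^2\sim d^2/m$.

Take $\Sigma_0=(I+\Phi)/2$, which satisfies Assumption 1. The Chevet-Gordon bound ${\rm E}\|Y\|^{1/2}\le\|\Sigma_0\|^{1/2}+({\rm tr}\,\Sigma_0/n)^{1/2}$, Gaussian concentration and $\tau\le1/16$ give
$$\|Y\|\le(1+o_P(1))\frac dn\{(4\sqrt\tau)^{-1/2}+1\}^2\le(1+o_P(1))\frac d{n\sqrt\tau}.$$
Case (a) of Proposition 1 therefore applies with $\rho=0$, $u=0$ and $G=Y$. It shows that $\hat\Sigma$ is within $o_P(r)$ of the diagonal part of $Y$. Hence
$$nM(\hat\Sigma)=\frac{n\|\Phi^\circ\|_F^2}{4d(d-1)}+o_P(1)\to\frac1{8\sqrt\tau},$$
whereas $n{\rm E}M(Y)\to1$. For $\rho=0$, (S6) gives $K(\hat\Sigma)-K(Y)=\frac12\{M(\hat\Sigma)-M(Y)\}+o_P(1/n)$. Conclude by uniform integrability. ∎

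## B Proof of Proposition 1

We condition on $u$ as well, and treat the hypotheses on $G$ as deterministic. Put $T=H/(w\sigma)$. By (S3), ${\rm E}T_{jk}^2=(1+o(1))/d$ uniformly, and the entries of $T$ obey the moment bounds (S1). Note that $s\asymp\sigma\asymp d/n=o(r)$, $\sigma d\asymp r^2$ and $d=o(r^2)$. Also, $G\preceq Y$ has rank at most $n$.

Let $\mu$ be the semicircle law on $[-2,2]$. We use two more lemmas, proved in Section C.

**Lemma B.1.** *Let $f,h$ be fixed polynomials. Let $G$ be nonrandom and symmetric, with the entries of $G-vI$ at most $2\eta$ in absolute value. Then:*

*(i) $\max_j{\rm E}\{(f(T)Gh(T))_{jj}-v\int fh\,d\mu\}^2\to0$;*

*(ii) ${\rm E}\|f(T)Gf(T)\|_F^2\le\{(\int f^2d\mu)^2+o(1)\}\|G\|_F^2+O(d)$;*

*(iii) ${\rm E}\sum_{j\ne k}(f(T)Gf(T))_{jk}^\nu=o(d)$ for every fixed even $\nu\ge4$ such that $d\eta^\nu\to0$.*

**Lemma B.2.** *For fixed $C_0$, uniformly over $\Sigma,\Gamma\in\Lambda$ within $\|\cdot\|_{\mathcal A}$-distance $C_0r$ of $Y$,*
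$$N(\Sigma)[\Sigma-\Gamma]-N(Y)[\Sigma-\Gamma]=o_P(r^2).$$

*Step 1: an upper bound on $B$.* Put $A=G+\sigma T-\lambda I$, so that $B=A_+$. Since $\sigma T\preceq\lambda I$, the matrix $B$ has rank at most $n$. By Lemma A.1(i), $\lambda=(2+o_P(1))\sigma$. Apply Lemma A.1(ii) to $G/\sigma$, with $z=1$ in case (a) and $z=1/\alpha$ in case (b). It gives $\|B\|\le\kappa\theta+o_P(\theta)$, and so
$$\|B\|_F\le\kappa vr+o_P(r). \tag{S7}$$

*Step 2: a test matrix.* We spread the trace not used by $B$ over the spectral edge of the noise, and then normalize rows. Montanari and Sen (2016) use this device for a linear objective.

Let $\chi_m$ be the orthonormal polynomials of $\mu$. They satisfy $x\chi_m=\chi_{m+1}+\chi_{m-1}$, with $\chi_{-1}=0$. For $0<y<1$, the series $f=\sqrt{1-y^2}\sum_my^m\chi_m$ therefore has
$$\int f^2d\mu=1,\qquad\Big(\int f\,d\mu\Big)^2=1-y^2,\qquad\int xf^2d\mu=2y.$$
Fix $\varepsilon>0$. Truncating and normalizing such series gives a polynomial $p_1$ and, in case (b), a polynomial $p$, both of unit norm in $L^2(\mu)$, with
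$$\int xp_1^2d\mu\ge2-\varepsilon,\qquad\Big(\int p\,d\mu\Big)^2\ge1-\alpha^2-\varepsilon,\qquad\int xp^2d\mu\ge2\alpha-\varepsilon.$$
Put
$$\Theta_0=\kappa\,p(T)Gp(T)+(1-\kappa)v\,p_1(T)^2\succeq0,$$
the first term being absent in case (a). Below, $C$ does not depend on $\varepsilon$, although the $O_P$ and $o_P$ terms may.

By Lemma B.1(i) applied to $vI$, and since $G\succeq0$, we have $\langle A,p_1(T)^2\rangle\ge-C\varepsilon r^2-o_P(r^2)$. In case (b), the rank bound gives $\langle G,p(T)Gp(T)\rangle\ge\{{\rm tr}\,Gp(T)\}^2/n$. Lemma B.1(i) then yields
$$\langle A,p(T)Gp(T)\rangle\ge v^2r^2\{(1-\alpha^2)+2\alpha^2-2\alpha-C\varepsilon-o_P(1)\}=v^2r^2\{\kappa-C\varepsilon-o_P(1)\}.$$

Still in case (b), consider the nonnegative variable $\|p(T)Gp(T)\|_F^2/(vr)^2$. Its mean is at most $1+o(1)$, by Lemma B.1(ii). It is at least $1-o_P(1)$, by Lemma B.1(i) and the rank bound. It therefore tends to one in probability. Also $\|p_1(T)^2\|_F=O_P(\sqrt d)$. In both cases we conclude that
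$$\langle A,\Theta_0\rangle\ge(\kappa^2v^2-C\varepsilon)r^2-o_P(r^2),\quad\|\Theta_0\|_F\le\kappa vr+o_P(r),\quad\|\Theta_0\|=O_P(d/n). \tag{S8}$$

*Step 3: making the test matrix feasible.* Call an index $j$ bad if some entry in row $j$ of $\Theta_0-vI$ exceeds $t_n$ in absolute value. Let $t_n\to0$ slowly enough. By Lemma B.1(i) and (iii), there are $o_P(d)$ bad indices; a suitable $\nu$ exists by Assumption 2. By part (i) and the Cauchy-Schwarz inequality, the corresponding diagonal entries of $\Theta_0$ sum to $o_P(d)$.

Let $R$ be diagonal, with $R_{jj}=0$ for bad $j$ and $R_{jj}=(G_{jj}/\Theta_{0,jj})^{1/2}=1+o(1)$ otherwise. Let $\Theta$ be $R\Theta_0R$ with each bad diagonal entry replaced by $G_{jj}$. Then $\Theta\succeq0$, it has the same diagonal as $G$, and its other entries are uniformly $o(1)$.

Since $\|(R-I)\Theta_0^{1/2}\|_F^2=o_P(d)$, we have $\|\Theta-\Theta_0\|_*=o_P(d)$. As $\|A\|=O_P(d/n)$ and $\|R\|\le1+o(1)$, the three bounds (S8) hold for $\Theta$ too. Combining them with (S7),
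$$\|\Theta-B\|_F^2+2\langle A_-,\Theta\rangle=\|\Theta\|_F^2+\|B\|_F^2-2\langle A,\Theta\rangle\le C\varepsilon r^2+o_P(r^2). \tag{S9}$$
Both terms on the left are nonnegative.

Put $\Gamma=uu^\top+\Theta=Y-G+\Theta$. This matrix is positive semidefinite, and its blocks tend uniformly to $U_0$, an interior point of $\mathcal U$. Hence $\Gamma\in\Lambda$.

*Step 4: comparison with the estimator.* Put $D=\hat\Sigma-\Gamma$. By (S4), Lemma A.2 and (S8), both $\hat\Sigma$ and $\Gamma$ are within $O_P(r)$ of $Y$. Definition 1 and (S2) give
$$c\|D\|_{\mathcal A}^2\le\sum_ag_{\hat\Sigma_a}((G-\Theta)_a,D_a)+N(\hat\Sigma)[D]. \tag{S10}$$
Replacing $g_{\hat\Sigma_a}$ by $g_{U_0}$ costs at most
$$C\sum_a(|\Gamma_a-U_0|+|D_a|)\,|(G-\Theta)_a|\,|D_a|=o_P(r^2),$$
because $\Gamma_a-U_0$ and $(G-\Theta)_a$ are uniformly small. Replacing $N(\hat\Sigma)$ by $N(Y)$ costs $o_P(r^2)$, by Lemma B.2.

After these replacements, the coefficient of $D_{jj}$ is a constant multiple of $((G-\Theta)\mathbf 1)_j$, plus a centered sum with variance at most $Cs^2$. The vector of these coefficients has norm $O_P(d^{3/2}/n)$. By (1), the diagonal of $D$ contributes $O_P(d/n)\|D\|_{\mathcal A}=o_P(r^2)$. For the same reason $\lambda\,{\rm tr}\,D=o_P(r^2)$. Thus (S10) becomes
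$$c\|D\|_{\mathcal A}^2\le\frac w2\langle A-\Theta,D\rangle+o_P(r^2)=\frac w2\{\langle B-\Theta,D\rangle-\langle A_-,D\rangle\}+o_P(r^2).$$

Let $P$ be the orthogonal projector onto $u^\perp$. Since $\hat\Sigma\succeq0$, we have $PDP\succeq-P\Theta P$. Moreover $\|A_--PA_-P\|_F\le2\|A\|=o_P(r)$. Hence $-\langle A_-,D\rangle\le\langle A_-,\Theta\rangle+o_P(r^2)$. Now (S9) gives
$$\|D\|_{\mathcal A}^2\le C\varepsilon r^2+o_P(r^2).$$

*Step 5: conclusion.* We have $\hat\Sigma-(Y-G^\circ+B^\circ)=D+(\Theta-B)^\circ$. Since $\varepsilon$ is arbitrary, the first claim follows.

Next, $\|B\|_F^2\ge2\langle A,\Theta\rangle-\|\Theta\|_F^2$, so (S8) shows that (S7) is an asymptotic equality. By (S9), the diagonal of $B$ has norm $o_P(r)$. This gives the claim on $\|B^\circ\|_F$.

Finally,
$$\sum_a|\hat\Sigma_a-Y_a|^3\le C\|D\|_{\mathcal A}^2+4\sum_a|(\Theta-G)_a|^3\le C\varepsilon r^2+o_P(r^2).\qquad∎$$

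## C Proofs of the lemmas

### Proof of Lemma A.1

We use the inequality of Brailovskaya and van Handel (2022, Section 2.3.2), together with the formula of Lehner (1999) as stated in Bandeira et al. (2024, equation (1.6)). They give the following statement. Let $T$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $R_0$. Let $\sigma_0^2=\|{\rm E}T^2\|$, and let $v_0^2$ be the norm of the covariance matrix of the entries of $T$. For nonrandom symmetric $G$ and $P\succ0$, with probability at least $1-2de^{-x}$,
$$\lambda_{\max}(G+T)\le\lambda_{\max}(G+P^{-1}+{\rm E}\,TPT)+C\{(v_0\sigma_0)^{1/2}(\log d)^{3/4}+v_0x^{1/2}+R_0^{1/3}\sigma_0^{2/3}x^{2/3}+R_0x\}.$$

In our case $\sigma_0^2\le1+o(1)$ and $v_0,R_0\le C\delta$, so the remainder is $o(1)$ at $x=4\log d$. For (i), take $G=0$ and $P=I$, apply the bound to $\pm T$, and integrate the tail.

Part (ii) is the upper half of the usual outlier transition; compare Bandeira et al. (2024, Theorem 2.7). Fix $z'>z$ and take $P=(z'I-G)^{-1}\preceq I/z'+CG$. Then $G+P^{-1}=z'I$, and the diagonal entries of ${\rm E}\,TPT$ are at most $1/z'+o(1)$. Its off-diagonal entries are $P_{jk}{\rm E}T_{jk}^2$, and they form a matrix of Frobenius norm $O(d^{-1/2})$. Let $z'\downarrow z$. ∎

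### Proof of Lemma A.2

Replacing $\xi_a$ by an independent copy $\xi_a'$ changes $Z$ by at most $C|\xi_a-\xi_a'|$. The variance bound follows from the Efron-Stein inequality and (S1).

For the mean, write $\Delta=\Sigma-Y$. Since $\Sigma\succeq0$ and $Y$ has rank at most $n$, the matrix $\Delta$ has at most $n$ negative eigenvalues. By (1),
$$\|\Delta\|_*={\rm tr}\,\Delta+2\,{\rm tr}\,\Delta_-\le4\sqrt n\,\|\Delta\|_{\mathcal A}. \tag{S11}$$

We use the vector contraction inequality of Maurer (2016, Lemma 7). If $|f(y)-f(y')|\le|F(y)-F(y')|$ for a real function $f$ and a vector function $F$, then, for independent signs $\zeta,\zeta_m$ and any function $f_0$,
$${\rm E}\sup_y\{f_0+\zeta f\}\le{\rm E}\sup_y\Big\{f_0+\sqrt2\sum_m\zeta_mF_m\Big\}.$$
Treat the four coordinates of $\xi_a$ separately, symmetrize, and apply this inequality to one pair at a time. Then ${\rm E}Z$ is bounded by four terms of the form
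$${\rm E}\sup_\Sigma\Big[C\sum_{a=\{j,k\}}\bar\xi_a(\zeta_a\Delta_{jk}+\zeta_a'\Delta_{jj}+\zeta_a''\Delta_{kk})-\tfrac14\|\Delta\|_{\mathcal A}^2\Big],$$
where $\bar\xi_a$ is one coordinate of $\xi_a$.

The sum equals $\frac12\langle V,\Delta\rangle+\sum_jh_j\Delta_{jj}$, where $V$ has zero diagonal, $V_{jk}=\zeta_a\bar\xi_a$, and ${\rm E}h_j^2\le Cs^2$. Lemma A.1(i), applied given the signs, shows that ${\rm E}\|V\|^2\le Cs^2$. By (S11) and (1), the supremum is at most $C(n\|V\|^2+|h|^2/d)$, whose mean is at most $Cns^2$. ∎

### Proof of Lemma B.1

We use Wigner's method of counting walks (Anderson et al., 2010, Section 2.1). Expand each polynomial in $T$ as a sum over walks, and group the families of walks by shape, that is, up to relabeling of the vertices. There are finitely many shapes.

A family has zero expectation unless it traverses each of its edges at least twice. If it has $m$ steps and $e$ distinct edges, its expectation is $O(\delta^{m-2e}d^{-e})$. A connected shape has at most $e+1$ vertices. Its total absolute weight, with one label fixed, is therefore $O(1)$. This weight is $o(1)$ unless the shape is a *double tree*, meaning a tree whose edges are each traversed exactly twice. A double tree has weight $1+o(1)$. The number of double trees traced by a closed walk of length $m$ is $\int x^md\mu$.

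(i) The contribution of $G-vI$ has second moment $O(\eta^2)$, by the bound on the total weight. The mean of $(fh)(T)_{jj}$ tends to $\int fh\,d\mu$. Two closed walks from $j$ that form a double tree share no edge, since each traverses its edges an even number of times. So the second moment tends to $(\int fh\,d\mu)^2$.

For (ii) and (iii), expand $\sum_{j,k}(f(T)Gf(T))_{jk}^\nu$, with $\nu=2$ in (ii). Each term has $\nu$ walks from $j$ ending at $j_1,\dots,j_\nu$, and $\nu$ walks from $k$ ending at $k_1,\dots,k_\nu$. It carries the bounded factor $\prod_lG_{j_lk_l}$. The union of the walks has one or two components.

(ii) Connected shapes contribute $O(d)$. For two components, use $2|G_{j_1k_1}G_{j_2k_2}|\le G_{j_1k_1}^2+G_{j_2k_2}^2$, and sum first over the labels that do not appear in the square. This shows that the contribution is $o(\|G\|_F^2)$ unless both components are double trees. In that case parity forces $j_1=j_2$ and $k_1=k_2$, so each component is traced by a closed walk. These shapes contribute $\{(\int f^2d\mu)^2+o(1)\}\|G^\circ\|_F^2$.

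(iii) Shapes with two components contribute $O(d^2\eta^\nu)=o(d)$. A connected shape contributes $o(d)$ unless it is a double tree with $j_l=k_l$ for all $l$. Since $j\ne k$, such a tree would have the path from $j$ to $k$ traversed at least $\nu>2$ times, which is impossible. ∎

### Proof of Lemma B.2

Write $x=(\Sigma-Y,\Gamma-Y)$, with blocks $x_a$. The quantity to bound is $F(x)=\sum_a\xi_a^\top\phi_a(x_a)$, where
$$\phi_a(x_a)=\psi(\Sigma_a,\Sigma_a-\Gamma_a)-\psi(Y_a,\Sigma_a-\Gamma_a).$$
This function and its gradient vanish at zero, so
$$|\phi_a(x_a)-\phi_a(x_a')|\le C(|x_a|+|x_a'|)\,|x_a-x_a'|. \tag{S12}$$
In this proof, $\lesssim$ hides constants and powers of $\log d$.

By the Johnson-Lindenstrauss lemma, each element of $\Lambda$ is entrywise within $\varepsilon$ of the Gram matrix of $d$ bounded vectors in dimension $C\varepsilon^{-2}\log d$. Discretize these vectors. For $\varepsilon\ge1/n$, it follows that the set of admissible $x$ contains an entrywise $\varepsilon$-net of log-cardinality $\lesssim d\varepsilon^{-2}$. Take nets at $\varepsilon_1=n^{-3/8}$ and $\varepsilon_2=n^{-5/8}$, and let $x^1,x^2$ be the approximations of $x$.

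Under Assumption 3, $s\asymp r/\sqrt n$ and $1/(n\pi)\asymp r^2/(nd)$. Consider any nonrandom family of coefficient arrays $(c_a)$ of log-cardinality $\lesssim d\varepsilon^{-2}$. Bernstein's inequality and a union bound give, with probability tending to one and simultaneously over the family,
$$\Big|\sum_a\xi_a^\top c_a\Big|\lesssim\frac r{\varepsilon\sqrt n}\Big(\sum_a|c_a|^2\Big)^{1/2}+\frac{r^2}{n\varepsilon^2}\max_a|c_a|. \tag{S13}$$

For $F(x^1)$, the two norms of the coefficients are $O(r)$ and $O(1)$, and we take $\varepsilon=\varepsilon_1$. For $F(x^2)-F(x^1)$, they are $O(\varepsilon_1r)$ and $O(\varepsilon_1)$ by (S12), and we take $\varepsilon=\varepsilon_2$. Both resulting bounds are $\lesssim r^2n^{-1/8}$.

Finally, recall that $|\xi_a|\lesssim2+\sum_ie_{ia}$. By (S12),
$$|F(x)-F(x^2)|\lesssim\sum_a\Big(2+\sum_ie_{ia}\Big)\varepsilon_2(|x_a^2|+\varepsilon_2).$$
The nonrandom part is $O(\varepsilon_2dr+\varepsilon_2^2d^2)=O(r^2n^{-1/8})$. The random part depends on $x$ only through $x^2$, and its coefficients have norms $O(\varepsilon_2r)$ and $O(\varepsilon_2)$. By (S13) it is also $\lesssim r^2n^{-1/8}$. Hence $\sup_x|F(x)|=o_P(r^2)$. ∎
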